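\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{prob}{Problem formulation}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\title{A Data-Independent Iteration Bound for Inverse Linear-Quadratic Dynamic Games with Nonsingular Closed Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inverse problem for discrete-time linear-quadratic non-cooperative games: given stabilizing feedback laws, find positive semidefinite state weights and positive definite control weights for which they form a Nash equilibrium. We give a model-based algorithm that converges geometrically to such weights from every initialization, whenever they exist. The control weights may be unknown or prescribed, and neither strict feasibility nor controllability is assumed. If, in addition, the closed-loop matrix is nonsingular, then $O(\nu^2\log(\nu/\eps))$ Newton steps per player, in exact arithmetic, give weights under which no stabilizing unilateral deviation lowers a cost by more than a factor $1+\eps$. Here $\nu$ is the state dimension plus the largest input dimension, and the implied constant is absolute. The results carry over to unknown dynamics when noise-free data of full rank are available. An example shows that, with unknown control weights, no exact solution need be expressible by radicals.
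\end{abstract}

\section{Introduction}

In a non-cooperative dynamic game, several players steer one system and each minimizes a cost of its own \cite{basar}. The inverse problem starts from observed feedback laws and asks for costs under which these laws form a Nash equilibrium (NE). It arises when the objectives of a human operator, or of other agents, must be inferred from their behavior. In linear-quadratic (LQ) games the unknowns are weighting matrices, and the difficulty lies in keeping them positive semidefinite.

The single-player problem goes back to Kalman \cite{kalman} and can be written as a linear matrix inequality \cite{boyd}. For games, solution sets are described in \cite{inga,kumar,gunther}, and frequency-domain conditions are given in \cite{huang}. Another line of work alternates policy evaluation with a correction of the state weight \cite{xue,lian}. Martirosyan and Cao \cite{mc} carried this approach to discrete-time $N$-player games. Their main theorem asserts that, with the control weights held at their initial values, suitable step sizes make the state weights converge to those of an equivalent game. It gives no rate, and as stated it cannot hold for every initialization (Section~\ref{sec:compare}). Since then, Yu et al.\ \cite{yu} have proved an $O(1/k)$ rate for a model-free continuous-time problem, and Nguyen and Dao \cite{nguyen} have treated the discrete-time problem, with a selected control weight, as a semidefinite program. General interior-point bounds for such programs \cite{nesterov} are logarithmic in the accuracy. However, they concern an additive error and involve data-dependent quantities, such as the size of a solution or an interior margin. An additive error says little here: the optimality conditions are homogeneous, so small or ill-conditioned weights can have a small residual without explaining the observed behavior.

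We give an algorithm that converges geometrically whenever the inverse problem has a solution (Theorem~\ref{th:conv}). It covers the setting of \cite{mc}, and it can also find the control weights. Our main result is Theorem~\ref{th:main}. For a solvable problem with nonsingular closed-loop matrix, $O(\nu^2\log(\nu/\eps))$ Newton steps per player make the observed profile an equilibrium up to a \emph{relative} error $\eps$. The count does not depend on the entries of the system matrices, the stability margin, the initialization, or the conditioning of the unknown weights. We know of no earlier bound of this kind for the infinite-horizon inverse problem, even with one player.

The proof has two main steps. A linear equation yields starting weights whose error is polynomial in the dimension. An arbitrarily ill-conditioned solution is then compressed into an approximate solution whose distance from the start is controlled by the dimension and the accuracy. The tools have known sources. Parallel sums and their interpolation property are due to Anderson and Duffin \cite{ad} and belong to the theory of operator means \cite{ka}. Shrinking the gaps in the spectrum of a similarity is an idea found in Bochi's work on the joint spectral radius \cite{bochi}. Removing the dependence on the data by a preliminary scaling goes back to matrix scaling \cite{lsw}. The analysis of Newton's method is standard \cite{nesterov}, and convergence of centers is obtained from semialgebraicity, as in \cite{halicka}.

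Section~\ref{sec:pf} defines the game and the inverse problem. Section~\ref{sec:mb} develops the model-based algorithm and proves its properties, and Section~\ref{sec:mf} treats unknown dynamics. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:con} lists what remains open.

\section{Problem formulation}\label{sec:pf}

\textit{Notations}: Inequalities between symmetric matrices refer to the semidefinite order. We write $|x|_P^2=x^\top Px$, and $P\oplus R$ for a block diagonal matrix. The Frobenius norm is $\|\cdot\|_F$, the conjugate transpose is $(\cdot)^*$, and logarithms are natural. A matrix is stable if its spectral radius is less than one. All computations are in exact arithmetic.

\subsection{LQ discrete time dynamic games}

The players $i\in\mathcal N=\{1,\dots,N\}$ control the system
\begin{equation}
x(k+1)=Ax(k)+\sum_{j=1}^N B_ju_j(k),\qquad x(k)\in\mathbb R^n,\quad u_j(k)\in\mathbb R^{m_j}.
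\end{equation}
Put $\nu=n+\max_j m_j\ge2$. The cost of player $i$ is
\begin{equation}
J_i=\sum_{k=0}^\infty\Big(|x(k)|_{Q_i}^2+\sum_{j=1}^N|u_j(k)|_{R_{ij}}^2\Big),\qquad Q_i\ge0,\quad R_{ij}\ge0,\quad R_{ii}>0 .
\end{equation}
A profile of feedback laws $u_j=-K_jx$ is stabilizing if $A-\sum_jB_jK_j$ is stable. It is an NE if it is stabilizing and no player can lower its cost, from any initial state, by changing its own law so that the profile remains stabilizing.

\begin{definition}\label{def:rel}
A stabilizing profile $(K_i,K_{-i})$ is a \emph{relative $\eps$-NE} if
\[
J_i(x(0),K_i,K_{-i})\le(1+\eps)\,J_i(x(0),u_i,K_{-i})
\]
for every $i$, every $x(0)$, and every input sequence $u_i$ under which the state tends to zero.
\end{definition}

This notion is unaffected by scaling the costs or changing coordinates.

\subsection{The inverse problem}

We observe a stabilizing profile $(K_{1,o},\dots,K_{N,o})$ and write
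\[
F=A-\sum_{j=1}^NB_jK_{j,o},\qquad A_i=F+B_iK_{i,o}.
\]
As in \cite{mc}, a game is called \emph{equivalent} to the observed one if it has this profile as an NE. Let initial weights $Q_i^{(0)}\ge0$, $R_{ij}^{(0)}\ge0$ and $R_{ii}^{(0)}>0$ be given. We treat two versions of the problem together.
\begin{itemize}
\item In the \emph{free} version, any weights $Q_i\ge0$, $R_{ij}\ge0$, $R_{ii}>0$ are allowed.
\item In the \emph{prescribed} version, we require $R_{ij}=R_{ij}^{(0)}$ for all $i,j$, and $Q_i\ge Q_i^{(0)}$. The iterates of \cite{mc} are confined to this set.
\end{itemize}

\begin{prob}
Given $A$, $B_1,\dots,B_N$ and the observed profile, find an equivalent game with allowed weights.
\end{prob}

\begin{prob}
Do the same when $A,B_1,\dots,B_N$ are replaced by measured transitions.
\end{prob}

\begin{assump}\label{as:solv}
An equivalent game with allowed weights exists.
\end{assump}

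This assumption is necessary for any algorithm to succeed. In the free version it says only that the observed profile is an NE of some game, which is the standing hypothesis of \cite{mc}.

\section{Problem 1: Model-based algorithm}\label{sec:mb}

The problem separates over the players. We fix $i$ and abbreviate $B=B_i$, $K=K_{i,o}$, $m=m_i$, $Q^{(0)}=Q_i^{(0)}$ and $R^{(0)}=R_{ii}^{(0)}$.

\subsection{Model-based algorithm}

Define the order-preserving linear maps
\[
\cS(X)=\sum_{k\ge0}(F^\top)^kXF^k,\qquad \cS'(X)=\sum_{k\ge0}F^kX(F^\top)^k .
\]
Each is evaluated by solving a Stein equation, and $\tr(X\cS(X'))=\tr(\cS'(X)X')$.

In the free version, let $\cR$ be the space of symmetric $m\times m$ matrices and let $C=0$. In the prescribed version, let $\cR$ be the line spanned by $R^{(0)}$ and let $C=Q^{(0)}+\sum_{j\ne i}K_{j,o}^\top R_{ij}^{(0)}K_{j,o}$. Put
\[
r(R)=\tfrac1m\tr\big((R^{(0)})^{-1}R\big),\qquad \cK(R)=K^\top RK+r(R)\,C .
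\]
Our unknown is a matrix $M=P\oplus R$ with $P$ symmetric and $R\in\cR$. The following quantities are linear in $M$:
\begin{equation}\label{eq:QEG}
Q=P-F^\top PF-\cK(R),\qquad E=B^\top PF-RK,\qquad G=R+B^\top PB .
\end{equation}
Decorations of $M$ are inherited by $P,R,Q,E,G$. Since $P=\cS(Q+\cK(R))$, the pair $(Q,R)$ determines $M$, and for $a\ge0$,
\begin{equation}\label{eq:mono}
Q'\le aQ,\quad R'\le aR\quad\Longrightarrow\quad M'\le aM,\quad G'\le aG .
\end{equation}

We call $M$ \emph{admissible} if $Q\ge0$ and $R>0$. An admissible $M$ defines allowed weights and the value matrix $P_i$ of the observed profile:
\begin{equation}\label{eq:weights}
\begin{array}{llll}
\text{free:}& Q_i=Q,& R_{ii}=R,\ \ R_{ij}=0\ (j\ne i),& P_i=P;\\[2pt]
\text{prescribed:}& Q_i=Q^{(0)}+Q/r(R),& R_{ij}=R_{ij}^{(0)},& P_i=P/r(R).
\end{array}
\end{equation}
Conversely, all allowed weights arise in this way, except that in the free version the terms $K_{j,o}^\top R_{ij}K_{j,o}$, $j\neq i$, are absorbed into $Q_i$. This does not change player $i$'s problem. The greedy feedback law is
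\begin{equation}\label{eq:gain}
K_i=(R_{ii}+B^\top P_iB)^{-1}B^\top P_iA_i=K+G^{-1}E .
\end{equation}
Thus $G^{-1}E$ is the gain error of \cite{mc}, and $\Delta=E^\top G^{-1}E$ is the increment used there.

\begin{lemma}\label{lem:cert}
Let $M$ be admissible. Under the weights \eqref{eq:weights}, $K$ is a best response to the other observed laws if and only if $E=0$. If $\Delta\le\eps Q$, the inequality of Definition~\ref{def:rel} holds for player $i$.
\end{lemma}

\begin{proof}
Write the input as $u=-Kx+v$, so that the next state is $x^+=Fx+Bv$. Up to a fixed positive factor, the stage cost is $g=|x|_Q^2+r(R)|x|_C^2+|u|_R^2$. By \eqref{eq:QEG},
\begin{equation}\label{eq:bell}
g+|x^+|_P^2-|x|_P^2=2v^\top Ex+|v|_G^2\ \ge\ -x^\top\Delta x .
\end{equation}
If $\Delta\le\eps Q$, the right side is at least $-\eps g$. Summing along a trajectory that tends to zero gives $(1+\eps)\sum g\ge|x(0)|_P^2$, and $|x(0)|_P^2$ is the cost for $v=0$. This proves the second claim and, with $\eps=0$, the sufficiency of $E=0$. If $E\ne0$, the feedback $v=-\tau G^{-1}Ex$ is stabilizing for small $\tau>0$. It makes the middle expression in \eqref{eq:bell} equal to $-(2\tau-\tau^2)x^\top\Delta x$, so it lowers the cost from some initial state.
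\end{proof}

An admissible $M$ with $E=0$ is called a \emph{solution}. Under Assumption~\ref{as:solv} a solution $M^\star$ exists, though $P^\star$ and $Q^\star$ may be singular. For a solution we have $A_i=(I+B(R^\star)^{-1}B^\top P^\star)F$, and the first factor has eigenvalues at least $1$. Hence $A_i$ is nonsingular if and only if $F$ is. For admissible $M$ and $\eps>0$, the condition $\Delta\le\eps Q$ is equivalent to the linear matrix inequality
\begin{equation}\label{eq:Z}
Z_\eps(M):=\begin{pmatrix}Q&-E^\top\\-E&\eps G\end{pmatrix}\ge0 .
\end{equation}

\medskip\noindent\textbf{A stronger inequality.}
Suppose that $A_i$ is nonsingular, and put
\[
\bar F=\begin{pmatrix}F\\-K\end{pmatrix},\qquad \bar B=\begin{pmatrix}B\\I\end{pmatrix},\qquad L=(L_1\ \ L_2)=\big(KA_i^{-1}\ \ \ I-KA_i^{-1}B\big).
\]
Then $\bar B^\top M\bar F=E$, $\bar B^\top M\bar B=G$, $L\bar F=0$ and $L\bar B=I$. The square matrix $(\bar F\ \ \bar B)$ is nonsingular, because $(I\ \ {-B})(\bar F\ \ \bar B)=(A_i\ \ 0)$ and $\bar B$ is injective. So every $y\in\mathbb R^{n+m}$ can be written as $\bar Fx+\bar BLy$. For a solution the two terms are $M^\star$-orthogonal, which gives
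\begin{equation}\label{eq:Lstar}
|Ly|_{G^\star}^2\le|y|_{M^\star}^2\qquad\text{for all }y.
\end{equation}
We say that $M$ has \emph{level} $\gamma$ if
\begin{equation}\label{eq:level}
|\bar Fx+\bar BLy|_M^2+r(R)|x|_C^2\le|x|_P^2+\gamma|y|_M^2\qquad\text{for all }x,y .
\end{equation}
Expanding the first term shows that this is the same as
\begin{equation}\label{eq:level2}
2(Ly)^\top Ex+|Ly|_G^2\le|x|_Q^2+\gamma|y|_M^2\qquad\text{for all }x,y .
\end{equation}
By \eqref{eq:Lstar}, every solution has level $1$. Taking $y=\bar Bv$ shows that level $\gamma$ implies $Z_{\gamma-1}(M)\ge0$. The advantage of \eqref{eq:level} is that $x$ and $y$ range over whole spaces. This will let us interpolate between two matrices $M$.

\medskip\noindent\textbf{The starting point.}
For symmetric $X$ of order $m$, let $\varpi(X)=X$ in the free version and $\varpi(X)=m\,r(X)R^{(0)}$ in the prescribed version. The map $\varpi$ is order-preserving and takes values in $\cR$. It satisfies $\varpi(X)\ge X$ for $X\ge0$, and $\varpi(R)\le mR$ for $0\le R\in\cR$. With $\kappa=1/(2\nu^2)$, solve the linear system
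\begin{equation}\label{eq:start}
\begin{aligned}
\hat R&=R^{(0)}+\kappa\,\varpi(L_2^\top G_0L_2),\\
P_0&=\cS\big(I+Q^{(0)}+\cK(\hat R)+\kappa L_1^\top G_0L_1\big),\\
G_0&=\hat R+B^\top\cS(P_0)B ,
\end{aligned}
\end{equation}
and set
\begin{equation}\label{eq:start2}
W=\cS'(P_0^{-1}),\qquad \hat P=P_0+\cS(W^{-1}),\qquad \hat M=\hat P\oplus\hat R .
\end{equation}
If $A_i$ is singular, we use the same formulas with $L=0$. They are then explicit and give $\hat Q>0$ and $\hat R>0$. In both cases we define the linear function
\[
\ell(M)=\tr(\hat Q^{-1}Q)+\tr(\hat R^{-1}R).
\]

The next lemma is what keeps the stability margin out of our bounds. Its first step is a form of the classical estimate of a transfer function by its Hankel singular values \cite{glover}.

\begin{lemma}\label{lem:gram}
If $P>0$ and $F^\top PF\le P$, then $P\,\cS'(P^{-1})\,P\le10n^2\,\cS(P)$.
\end{lemma}

\begin{proof}
After a change of coordinates, $P=I$. Let $D=(I-F^\top F)^{1/2}$, so that $\cS(D^2)=I$ and $\sum_k\|DF^k\|_F^2=n$. For $x\in\mathbb R^n$ put $f_x(z)=\sum_{k\ge0}z^kDF^kx$. The mean of $|f_x|^2$ over the unit circle is $|x|^2$. For $b\in\mathbb R^n$ and $|z|=1$, Hilbert's inequality gives
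\[
|f_b(z)|=\Big|\sum_{j,k\ge0}\frac{z^{j+k}DF^jF^kb}{j+k+1}\Big|
\le\sum_{j,k\ge0}\frac{\|DF^j\|_F\,|F^kb|}{j+k+1}\le\pi\sqrt n\,\big(b^\top\cS(I)b\big)^{1/2}.
\]
For $k\ge0$, the number $b^\top F^kx=\sum_j(DF^jb)^\top DF^{j+k}x$ is the $k$th Fourier coefficient of $f_b^*f_x$. By Bessel's inequality,
\[
\sum_{k\ge0}(b^\top F^kx)^2\le\pi^2n\,|x|^2\,b^\top\cS(I)b .
\]
Summing over an orthonormal basis of vectors $x$ gives $b^\top\cS'(I)b\le\pi^2n^2\,b^\top\cS(I)b$.
\end{proof}

\begin{lemma}\label{lem:start}
Let Assumption~\ref{as:solv} hold and let $A_i$ be nonsingular. Then \eqref{eq:start} has a unique solution, $\hat Q>0$, $\hat R>0$, and $\hat M$ has level $c:=336\nu^6$. Moreover, $\ell(M)\le\nu\tr(\hat M^{-1}M)$ for every admissible $M$.
\end{lemma}

\begin{proof}
\emph{Solvability.} Eliminating $\hat R$ and $P_0$ turns \eqref{eq:start} into $G_0=H+\kappa\mathcal T(G_0)$, where $H>0$ and
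\[
\mathcal T(X)=\varpi(L_2^\top XL_2)+B^\top\cS\Big(\cS\big(\cK(\varpi(L_2^\top XL_2))+L_1^\top XL_1\big)\Big)B
\]
is linear and order-preserving. We estimate $\mathcal T(G^\star)$ for a solution $M^\star$. By \eqref{eq:Lstar}, $L_1^\top G^\star L_1\le P^\star$ and $L_2^\top G^\star L_2\le R^\star$. Also $\cS(\cK(R^\star))\le P^\star$. Since $L_1F=L_2K$,
\[
\cS(L_1^\top G^\star L_1)=L_1^\top G^\star L_1+\cS(K^\top L_2^\top G^\star L_2K)\le2P^\star .
\]
Next, \eqref{eq:bell} with $E^\star=0$ gives $|Fx+Bv|_{P^\star}^2\le|x|_{P^\star}^2+|v|_{G^\star}^2$. By induction,
\[
\Big|\sum_{k=0}^la_kF^kBv\Big|_{P^\star}^2\le|v|_{G^\star}^2\sum_{k=0}^la_k^2\qquad\text{for all real }a_0,\dots,a_l .
\]
The matrix with columns $(P^\star)^{1/2}F^kBv$, $k\le l$, therefore has norm at most $|v|_{G^\star}$. It has $n$ rows, so its squared Frobenius norm is at most $n|v|_{G^\star}^2$. Hence $B^\top\cS(P^\star)B\le nG^\star$. Together with $R^\star\le G^\star$, these bounds give
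\[
\mathcal T(G^\star)\le\big(m+n(m+2)\big)G^\star\le\nu^2G^\star .
\]
As $G^\star>0$, the spectral radius of $\kappa\mathcal T$ is at most $1/2$. So $G_0=\sum_{k\ge0}(\kappa\mathcal T)^k(H)>0$ is the unique solution. It follows that $\hat R>0$, $P_0>0$ and $\hat Q\ge W^{-1}>0$.

\emph{Level.} We have $\tr(P_0^{-1}\cS(W^{-1}))=\tr(WW^{-1})=n$. Thus
\[
P_0\le\hat P\le(n+1)P_0,\qquad \hat G\le(n+1)G_0 .
\]
Using $FWF^\top\le W\le(n+1)\cS'(\hat P^{-1})$ and Lemma~\ref{lem:gram} for $\hat P$, we get
\[
B^\top\hat PFWF^\top\hat PB\le10n^2(n+1)B^\top\cS(\hat P)B\le10n^2(n+1)^2G_0 .
\]
Also $\tr(WK^\top\hat RK)=\tr(P_0^{-1}\cS(K^\top\hat RK))\le n$, so $\hat RKWK^\top\hat R\le n\hat R\le nG_0$. Combining the two estimates gives $\hat EW\hat E^\top\le82n^4G_0$. Therefore
\[
2v^\top\hat Ex+|v|_{\hat G}^2\le|x|_{W^{-1}}^2+v^\top\hat EW\hat E^\top v+|v|_{\hat G}^2\le|x|_{\hat Q}^2+84n^4|v|_{G_0}^2 .
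\]
By \eqref{eq:start}, $\kappa L_1^\top G_0L_1\le\hat P$ and $\kappa L_2^\top G_0L_2\le\hat R$. So $|Ly|_{G_0}^2\le(2/\kappa)|y|_{\hat M}^2=4\nu^2|y|_{\hat M}^2$. Taking $v=Ly$ proves \eqref{eq:level2} with $\gamma=c$.

\emph{The bound on $\ell$.} For admissible $M$,
\[
\tr(\hat Q^{-1}Q)\le\tr(WQ)=\tr(P_0^{-1}\cS(Q))\le\tr(P_0^{-1}P)\le(n+1)\tr(\hat P^{-1}P).\qedhere
\]
\end{proof}

\medskip\noindent\textbf{Compression.}
Every exact solution may be arbitrarily ill-conditioned relative to $\hat M$. We show that some approximate solution is not. The lemma is used only in the analysis.

\begin{lemma}\label{lem:comp}
Under the hypotheses of Lemma~\ref{lem:start}, let $0<\eta\le1$ and $\theta=1+c/\eta^2$. There is an admissible $M'$ of level $(1+\eta)^3$ with
\[
\hat M\le M'\le\frac{2\theta^\nu}{\eta}\,\hat M .
\]
\end{lemma}

\begin{proof}
We first make the solution positive definite. Choose $a$ with $\hat G\le aG^\star$. Apply \eqref{eq:level} for $\hat M$ with $y$ replaced by $\bar BLy$. The left side does not change, and by \eqref{eq:Lstar} the last term becomes $c|Ly|_{\hat G}^2\le ca|y|_{M^\star}^2$. Adding a multiple of this inequality to the level-$1$ inequality for $M^\star$ shows that
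\[
\tilde M=M^\star+\frac{\eta}{ca}\hat M>0
\]
has level $1+\eta$.

For positive definite $X,X'$, the parallel sum $X:X'=(X^{-1}+X'^{-1})^{-1}$ is monotone and jointly homogeneous, and it satisfies
\begin{equation}\label{eq:par}
|y|_{X:X'}^2=\min_{y'+y''=y}\big(|y'|_X^2+|y''|_{X'}^2\big).
\end{equation}
Let $0<t_1\le\dots\le t_{n+m}$ be the eigenvalues of $\hat M^{-1}\tilde M$, and define
\[
U_k=\frac{\tilde M}{t_k}:\frac{\hat M}{\eta},\qquad V_k=\frac{\tilde M}{t_k}:\frac{c\hat M}{\eta},\qquad M'=\sum_{k=1}^{n+m}\theta^kU_k .
\]
Each $U_k$ has the form $P_{[k]}\oplus R_{[k]}$ with $R_{[k]}\in\cR$.

Split $x=x'+x''$ and $y=y'+y''$. Add \eqref{eq:level} for $\tilde M/t_k$ at $(x',y')$ to \eqref{eq:level} for $\hat M/\eta$ at $(x'',y'')$. Bound the left side from below by \eqref{eq:par}, and minimize the right side over both splittings. This gives
\begin{equation}\label{eq:split}
|\bar Fx+\bar BLy|_{U_k}^2+r(R_{[k]})|x|_C^2\le|x|_{P_{[k]}}^2+(1+\eta)|y|_{V_k}^2 .
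\end{equation}
The term with $C$ occurs only in the prescribed version. There $r(R_{[k]})$ is the parallel sum of the scalars $r(\tilde R)/t_k$ and $r(\hat R)/\eta$, so \eqref{eq:par} applies to it as well.

In a basis in which $\hat M=I$ and $\tilde M=\diag(t_j)$, all these matrices are diagonal, with
\[
(U_k)_{jj}=\frac{t_j/t_k}{1+\eta t_j/t_k}\le\frac1\eta,\qquad (V_k)_{jj}\le\min\Big\{\frac{t_j}{t_k},\frac c\eta\Big\}.
\]
The term $k=j$ gives $M'_{jj}\ge\theta^j/(1+\eta)\ge1$. Since $\theta\ge2$, we also have $M'_{jj}\le2\theta^\nu/\eta$. For $k\ge j$ we have $t_j/t_k\le1$, so $(V_k)_{jj}\le(1+\eta)(U_k)_{jj}$. The other terms satisfy
\[
\sum_{k<j}\theta^k(V_k)_{jj}\le\frac c\eta\cdot\frac{\theta^j}{\theta-1}=\eta\theta^j\le\eta(1+\eta)M'_{jj}.
\]
Hence $\sum_k\theta^kV_k\le(1+\eta)^2M'$. Multiplying \eqref{eq:split} by $\theta^k$ and summing shows that $M'$ has level $(1+\eta)^3$. Setting $y=0$ in \eqref{eq:level2} gives $Q'\ge0$, so $M'$ is admissible.
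\end{proof}

\medskip\noindent\textbf{The iteration.}
For $0<\eps\le1/4$ put $\mu=\eps^{31\nu}$, and define
\begin{equation}\label{eq:phi}
Y(M)=R\oplus\begin{pmatrix}Q&-E^\top\\-E&\frac\eps2G+\mu\hat G\end{pmatrix},\qquad \phi_\eps(M)=\ell(M)-\log\det Y(M)
\end{equation}
on the set where $Y(M)>0$. The Hessian of $\phi_\eps$ is nonsingular, since $(Q,R)$ determines $M$. The Newton decrement and the damped Newton step are
\begin{equation}\label{eq:newton}
\lambda=\big(\nabla\phi_\eps^\top(\nabla^2\phi_\eps)^{-1}\nabla\phi_\eps\big)^{1/2},\qquad M\leftarrow M-\frac{(\nabla^2\phi_\eps)^{-1}\nabla\phi_\eps}{1+\lambda}.
\end{equation}

\begin{algorithm}[ht]
\caption{Model-based algorithm (for each player $i$)}\label{alg:mb}
\begin{enumerate}
\item Compute $\hat M$ from \eqref{eq:start} and \eqref{eq:start2}. Put $\omega=\tr(\hat G^{-1}\hat E\hat Q^{-1}\hat E^\top)$ and $s=1$.
\item Set $\eps=\eps_s:=\nu^{-2^s}$ and $M=\sigma\hat M$, where $\sigma=\mu/(1+\omega)$. Apply \eqref{eq:newton} until $\lambda\le\eps$, and call the result $M^{(s)}$.
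\item Output the weights \eqref{eq:weights} and the law \eqref{eq:gain} of $M^{(s)}$, denoted by $Q_i^{(s)}$, $R_{ij}^{(s)}$, $P_i^{(s)}$ and $K_i^{(s)}$. Stop if $\eps_s$ is small enough. Otherwise increase $s$ by one and return to step 2.
\end{enumerate}
\end{algorithm}

\begin{rmk}\label{rem:cost}
There are $O(\nu^2)$ scalar unknowns. Step 1 and each Newton step therefore take $O(\nu^6)$ arithmetic operations and at most one square root. No step size has to be tuned.
\end{rmk}

\subsection{Convergence and Nash optimality}

The function $\phi_\eps$ is standard self-concordant. We use three known facts \cite[Sections 5.1--5.2]{nesterov}.
\begin{enumerate}
\item[(N1)] The step \eqref{eq:newton} stays in the domain and lowers $\phi_\eps$ by at least $\lambda-\log(1+\lambda)$.
\item[(N2)] The decrement after the step is at most $2\lambda^2$.
\item[(N3)] If $\lambda<1$ at $M$, there is a unique minimizer $\bar M$, and $\|\bar M-M\|_M\le\lambda/(1-\lambda)$.
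\end{enumerate}
Here $\|M'\|_M=\|Y(M)^{-1/2}\mathcal A(M')Y(M)^{-1/2}\|_F$, where $\mathcal A(M')=R'\oplus Z_{\eps/2}(M')$ is the linear part of $Y$.

\begin{lemma}\label{lem:newton}
Let $0<\eps\le1/4$ and $\vartheta=n+2m$.
\begin{enumerate}
\item[(a)] Started at $\sigma\hat M$, the iteration \eqref{eq:newton} reaches $\lambda\le\eps$ within $40\,\vartheta\log(\vartheta/\sigma)+\log_2(1/\eps)$ steps. The minimizer $\bar M$ exists and satisfies $\ell(\bar M)\le\vartheta$.
\item[(b)] If $\lambda\le1/2$ at $M$, and $M'$ is admissible with $Z_{\eps/2}(M')\ge0$, then $Q'\le2\ell(M')Q$ and $R'\le2\ell(M')R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $d=\log(\det\hat R\det\hat Q\det\hat G)$. In the domain we have $Q\le\ell(M)\hat Q$ and $R\le\ell(M)\hat R$, hence $G\le\ell(M)\hat G$ by \eqref{eq:mono}. The determinant of $Y$ is at most the product of the determinants of its three diagonal blocks. So
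\[
\phi_\eps(M)\ge\ell(M)-\vartheta\log(1+\ell(M))-d\ge\vartheta-1-\vartheta\log\vartheta-d .
\]
At $M=\sigma\hat M$, the Schur complement of $\sigma\hat Q$ in the second block of $Y$ is at least $(\mu-\sigma\omega)\hat G=\sigma\hat G$. Thus this point is in the domain, and
\[
\phi_\eps(\sigma\hat M)\le\sigma(n+m)+\vartheta\log(1/\sigma)-d .
\]
Since $\sigma(n+m)\le\vartheta-1$, the two bounds differ by at most $\vartheta\log(\vartheta/\sigma)$. By (N1), a step with $\lambda>1/4$ lowers $\phi_\eps$ by more than $1/40$. Once $\lambda\le1/4$, each step at least halves $\lambda$ by (N2). This gives the count, and (N3) gives the minimizer. Its optimality condition yields $\ell(\bar M)=\tr(Y(\bar M)^{-1}\mathcal A(\bar M))\le\vartheta$.

(b) Here $\mathcal A(M')\ge0$. Put $\tau=\tr(Y(M)^{-1}\mathcal A(M'))$. Then $\|M'\|_M\le\tau$ and $\mathcal A(M')\le\tau Y(M)$. The derivative of $\phi_\eps$ at $M$ in the direction $M'$ is $\ell(M')-\tau$, and its modulus is at most $\lambda\|M'\|_M\le\tau/2$. Hence $\tau\le2\ell(M')$. Comparing diagonal blocks proves the claim.
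\end{proof}

\begin{theorem}\label{th:conv}
Let Assumption~\ref{as:solv} hold, in either version. For every initialization, Algorithm~\ref{alg:mb} is well defined, its weights are allowed, and
\[
Q_i^{(s)}\to Q_i^\infty,\qquad R_{ij}^{(s)}\to R_{ij}^\infty,\qquad P_i^{(s)}\to P_i^\infty,\qquad K_i^{(s)}\to K_{i,o}.
\]
The limits are allowed weights of an equivalent game. All four errors are $O(\eps_s^\beta)$ for some $\beta>0$, and iterations $1,\dots,s$ take $O(\log(1/\eps_s))$ Newton steps. The errors therefore decay geometrically in the number of Newton steps. The exponent $\beta$ and these implied constants may depend on the data.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:start} and \ref{lem:newton}(a) show that the algorithm is well defined. They also give the step count, because $\log(1/\eps_s)$ doubles with $s$. Every point of the domain of $\phi_\eps$ is admissible.

Let $\bar M(\eps)$ be the minimizer of $\phi_\eps$. It is characterized by $Y>0$ and $\nabla\phi_\eps=0$, so it is a semialgebraic function of $\eps$. It is bounded, since $\ell(\bar M(\eps))\le\vartheta$. A bounded semialgebraic function of one variable has a Puiseux expansion with nonnegative exponents at $0^+$ \cite{bcr}. Hence $\bar M(\eps)=M^\infty+O(\eps^\beta)$ for some $M^\infty$ and some $\beta\in(0,1]$.

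Passing to the limit in $Y>0$ gives $Z_0(M^\infty)\ge0$, that is, $Q^\infty\ge0$ and $E^\infty=0$. Every solution $M^\star$ satisfies $Z_{\eps/2}(M^\star)\ge0$. So Lemma~\ref{lem:newton}(b) gives, in the limit,
\begin{equation}\label{eq:dom}
Q^\star\le2\ell(M^\star)\,Q^\infty,\qquad R^\star\le2\ell(M^\star)\,R^\infty .
\end{equation}
In particular $R^\infty>0$, and $M^\infty$ is a solution. By Lemma~\ref{lem:cert}, applied to each player, the limit game is equivalent to the observed one.

Finally, (N3) gives $\|\bar M(\eps_s)-M^{(s)}\|_{M^{(s)}}\le\frac43\eps_s\le\frac13$. Thus $Y(M^{(s)})\le\frac32Y(\bar M(\eps_s))$ is bounded, and the two matrices $Y$ differ by $O(\eps_s)$. Their blocks include $Q$ and $R$, so $M^{(s)}=M^\infty+O(\eps_s^\beta)$. The expressions \eqref{eq:weights} and \eqref{eq:gain} are smooth near $M^\infty$, which completes the proof.
\end{proof}

When the closed loop is nonsingular, the equilibrium error obeys a bound that involves no data at all.

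\begin{theorem}\label{th:main}
Let Assumption~\ref{as:solv} hold, in either version, and let $F$ be nonsingular. For every initialization and every $s\ge1$:
\begin{enumerate}
\item[(a)] the observed profile is a relative $\eps_s$-NE of the game with weights $Q_i^{(s)}$, $R_{ij}^{(s)}$;
\item[(b)] iterations $1,\dots,s$ take at most $6500\,\nu^2\log(1/\eps_s)$ Newton steps per player.
\end{enumerate}
Consequently, for every $\eps\in(0,1)$, weights that make the observed profile a relative $\eps$-NE are found with $O(\nu^2\log(\nu/\eps))$ Newton steps, or $O(\nu^8\log(\nu/\eps))$ arithmetic operations and square roots, per player. The implied constants are absolute.
\end{theorem}

\begin{proof}
Every $A_i$ is nonsingular, so Lemmas~\ref{lem:start} and \ref{lem:comp} apply. In (a) and (b) we write $\eps=\eps_s$ and use $2\le\nu\le\eps^{-1}$.

(a) Apply Lemma~\ref{lem:comp} with $\eta=\eps/14$. Then $(1+\eta)^3\le1+7\eta=1+\eps/2$, so $Z_{\eps/2}(M')\ge0$. Moreover,
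\[
\theta=1+\frac{196c}{\eps^2}\le\frac{2^{17}\nu^6}{\eps^2}\le\eps^{-25},\qquad
\ell(M')\le\nu\tr(\hat M^{-1}M')\le\frac{28\nu^2\theta^\nu}{\eps}\le\eps^{-25\nu-8}.
\]
Lemma~\ref{lem:newton}(b) and \eqref{eq:mono} give $\hat G\le G'\le\eps^{-25\nu-9}G^{(s)}$. Therefore
\[
\mu\hat G\le\eps^{6\nu-9}G^{(s)}\le\tfrac\eps2G^{(s)} .
\]
Since $Y(M^{(s)})>0$, it follows that $Z_\eps(M^{(s)})>0$. So $\Delta^{(s)}\le\eps Q^{(s)}$, and Lemma~\ref{lem:cert} proves the claim.

(b) Since $\hat M$ has level $c$, we have $Z_{c-1}(\hat M)\ge0$. Hence $\hat E\hat Q^{-1}\hat E^\top\le(c-1)\hat G$ and $1+\omega\le\nu c$. With $\vartheta\le2\nu$ we get
\[
\vartheta/\sigma\le672\,\nu^8\eps^{-31\nu}\le\eps^{-40\nu}.
\]
By Lemma~\ref{lem:newton}(a), iteration $s$ takes at most $(3200\nu^2+2)\log(1/\eps_s)$ steps. The sum of $\log(1/\eps_{s'})$ over $s'\le s$ is at most $2\log(1/\eps_s)$, which proves (b).

For a given $\eps\in(0,1)$, the first $s$ with $\eps_s\le\eps$ satisfies $\log(1/\eps_s)\le2\log(\nu/\eps)$. The last assertion now follows from Remark~\ref{rem:cost}.
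\end{proof}

\begin{rmk}
If $F$ is singular, statement (a) still holds for all sufficiently large $s$. Indeed, Lemma~\ref{lem:newton}(b) gives $G^\star\le2\ell(M^\star)G^{(s)}$, so eventually $\mu\hat G\le\frac12\eps_sG^{(s)}$. In that case we have no data-independent bound on the first such $s$.
\end{rmk}

\subsection{Stability and solution characterization}

The algorithm keeps the stability property stated in \cite[Theorem 3]{mc}, and its limit is as nondegenerate as the problem permits.

\begin{prop}
Let Assumption~\ref{as:solv} hold.
\begin{enumerate}
\item[(a)] The matrix $A_i-B_iK_i^{(s)}$ is stable for all $i$ and all $s\ge1$. The profile $(K_1^{(s)},\dots,K_N^{(s)})$ is stabilizing for all large $s$.
\item[(b)] Among all equivalent games with allowed weights, the limit game maximizes the rank of every $Q_i$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Take $v=-G^{-1}Ex$ in \eqref{eq:bell} for $M=M^{(s)}$. Then $|x^+|_P^2-|x|_P^2\le-|x|_Q^2$ with $P>0$ and $Q>0$, which proves the first claim. The second follows from $K_i^{(s)}\to K_{i,o}$.

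(b) Let $Q_i$ belong to an equivalent game with allowed weights. By \eqref{eq:dom} and \eqref{eq:weights}, $Q_i\le aQ_i^\infty$ for some $a\ge1$.
\end{proof}

\section{Problem 2: Model-free algorithm}\label{sec:mf}

Algorithm~\ref{alg:mb} uses the dynamics only through $F$ and $B_i$. As in \cite{mc}, suppose that probing inputs can be applied.

\begin{assump}\label{as:data}
For each $i$, noise-free transitions are recorded while player $i$ applies $u_i=-K_{i,o}x+v$ and the other players follow their observed laws. The states, probing inputs and next states form the columns of $X_i$, $V_i$ and $X_i^+$. The matrix $D_i=(X_i^\top\ \ V_i^\top)^\top$ has rank $n+m_i$.
\end{assump}

\begin{algorithm}[ht]
\caption{Algorithm for unknown dynamics (for each player $i$)}\label{alg:mf}
\begin{enumerate}
\item Compute $X_i^+D_i^\top(D_iD_i^\top)^{-1}$.
\item Run Algorithm~\ref{alg:mb} with this matrix in place of $(F\ \ B_i)$.
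\end{enumerate}
\end{algorithm}

\begin{cor}
Under Assumption~\ref{as:data}, Theorems~\ref{th:conv} and \ref{th:main} hold for Algorithm~\ref{alg:mf} with their hypotheses unchanged, apart from the additional cost of step 1.
\end{cor}

\begin{proof}
We have $X_i^+=(F\ \ B_i)D_i$. So step 1 returns $(F\ \ B_i)$, and the two algorithms have the same iterates.
\end{proof}

\begin{rmk}
Step 1 is ordinary least-squares identification, and we claim no novelty for it. It needs $n+m_i$ independent transitions, whereas the Q-function regression of \cite{mc} uses at least $(n+m_i)(n+m_i+1)/2$.
\end{rmk}

\section{Examples}\label{sec:ex}

Both examples have one player and are verified analytically.

\subsection{Comparison with the state-weight iteration}\label{sec:compare}

Let $A=\diag(\frac32,1)$, $B=I$ and $K=\diag(1,\frac12)$, so that $F=\frac12I$. This law is optimal for $Q=\frac12I$ and $R=I$. The equation $E=0$ reads $P=2RK$, which forces $R$ to be diagonal. If $R^{(0)}$ is not diagonal, no iteration that keeps it fixed can converge to an equivalent game. So \cite[Theorem 1]{mc} does not hold for arbitrary initial weights. The free version of Algorithm~\ref{alg:mb} converges from this initialization.

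Now take $R^{(0)}=I$ and $Q^{(0)}=0$, and run the iteration $Q\leftarrow Q+\alpha\Delta$ of \cite{mc} with $\alpha\in(0,1]$. Its iterates are diagonal. Write the first entry of the $s$th iterate as $\frac12-e_s$. The corresponding entries of $E$ and $G$ are $-\frac23e_s$ and $3-\frac43e_s$. By induction, $0<e_s\le\frac12$ and $e_{s+1}\ge e_s-e_s^2/5$. Hence $1/e_{s+1}\le1/e_s+1/4$, and
\[
e_s\ge\frac4{s+8}.
\]
The first entry of $\Delta$ is at least $\frac4{27}e_s^2$, so the test $\Delta\le\eps Q$ cannot be met before $2\eps^{-1/2}-8$ iterations. Algorithm~\ref{alg:mb} meets it after $O(\log(1/\eps))$ Newton steps as $\eps\to0$.

\subsection{Exact weights need not be expressible by radicals}

In the free version, the limit in Theorem~\ref{th:conv} cannot be replaced by finite termination for any algorithm that uses only arithmetic operations, comparisons and radicals.

\begin{prop}
There are rational $A,B,K$, with $m=2$ and $F$ stable and nonsingular, such that the free version is solvable, but no solution has a control weight whose entries are all expressible by radicals.
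\end{prop}

\begin{proof}
\emph{A criterion.} Let $(F,B)$ be controllable, with $F$ stable and nonsingular, and put $T(z)=I-K(zI-F)^{-1}B$. We claim that $R>0$ belongs to a solution if and only if
\begin{equation}\label{eq:kal}
RT(0)\text{ is symmetric},\qquad \Pi(z):=RT(0)-T(z)^*RT(z)\ge0\quad\text{for }|z|=1 .
\end{equation}
This is a discrete-time form of Kalman's criterion \cite{kalman}; we include a proof.

For a solution, $G=R+RKF^{-1}B=RT(0)$. The Hermitian extension of \eqref{eq:bell} at $x=(zI-F)^{-1}Bv$, where $x^+=zx$, gives $T^*RT\le G$.

Conversely, assume \eqref{eq:kal} and put $\Lambda=RKF^{-1}-B^\top\cS(K^\top RK)$. Expanding $T$ shows that the coefficient of $z^{-l}$ in $\Pi$ is $\Lambda F^lB$ for $l\ge0$. On real vector polynomials $u=\sum_{l\ge0}u_lz^{-l}$, the mean of $u^*\Pi u'$ over the unit circle is a semi-inner product $\langle u,u'\rangle$. Multiplication by $z^{-1}$ is an isometry for it. Define $e_x(u)=\sum_lu_l^\top\Lambda F^lx$. Then
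\[
e_{Bv}(u)=\langle u,v\rangle,\qquad e_{Fx}(u)=e_x(z^{-1}u).
\]
By controllability every $e_x$ is a bounded functional, and $\|e_{Fx}\|\le\|e_x\|$. The symmetric matrix defined by $x^\top Dx=\|e_x\|^2$ therefore satisfies $D\ge F^\top DF$. It also satisfies $v^\top B^\top Dx=e_x(v)=v^\top\Lambda x$. Hence $P=\cS(K^\top RK)+D$ gives $Q\ge0$ and $E=0$.

\emph{Three polynomials.} The polynomial $f(\xi)=\xi^5-\xi-1$ has Galois group $S_5$ and a single real root $\rho\in(1,2)$. Let $a_1=\rho$ and $a_2=1/\rho$. Fix $\delta>0$ with $3\delta f^2\le\frac12$ on $[-2,2]$.

Since $a_j\in\mathbb Q(\rho)$ and $f'(\rho)\ne0$, there is $g_j\in\mathbb Q[\xi]$ with $g_j(\rho)=a_j$ and $g_j'(\rho)=0$. The function $(a_j-g_j)/f^2$ extends continuously to $[-2,2]$. Choose $h_j\in\mathbb Q[\xi]$ at uniform distance less than $\delta$ from $(a_j-g_j)/f^2-2\delta$ on this interval. Adding a rational multiple of $(2\xi/5)^l$ with $l$ large gives $h_j(5/2)$ any desired rational value and preserves that bound. We can therefore arrange that $p_j=g_j+f^2h_j$ satisfies
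\[
p_j(5/2)=0,\qquad 0\le a_j-3\delta f^2\le p_j\le a_j-\delta f^2\quad\text{on }[-2,2].
\]
Let $p_0=f^2\,(2\xi/5)^l/f(5/2)^2$, with $l$ so large that $|p_0|\le\delta f^2/2$ on $[-2,2]$. Put
\[
X(\xi)=\begin{pmatrix}p_0&p_1\\p_2&p_0\end{pmatrix},\qquad\text{so that}\qquad X(5/2)=I,\qquad X(\rho)=\begin{pmatrix}0&\rho\\1/\rho&0\end{pmatrix}.
\]

\emph{The system.} Let $b(z)=(z+2)/(2z+1)$, which maps the unit circle onto itself. For an integer $k$ larger than the degrees of $p_0,p_1,p_2$, set
\[
T(z)=X(b+1/b)\,\diag\big((2b)^k,(2b)^{k+1}\big).
\]
This is a polynomial in $b$ with rational coefficients, so its only pole is $-\frac12$. Also $T(\infty)=I$ and $T(0)=\diag(4^k,4^{k+1})$. A minimal realization over $\mathbb Q$ gives $F,B,K$, where $F$ has the single eigenvalue $-\frac12$. Let $A=F+BK$.

The symmetry condition in \eqref{eq:kal} says that $R=\diag(r_1,r_2)$. The inequality then becomes $X(\xi)^\top RX(\xi)\le R$ on $[-2,2]$. At $\xi=\rho$ it forces $r_2/r_1=\rho^2$. For this ratio it holds on the whole interval, because
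\[
\|R^{1/2}XR^{-1/2}\|\le|p_0|+\max\{p_1/\rho,\ \rho p_2\}\le1 .
\]
So solutions exist, and all of them have $r_2/r_1=\rho^2$. Since $\mathbb Q(\rho^2)=\mathbb Q(\rho)$, this number is not expressible by radicals.
\end{proof}

\section{Conclusions}\label{sec:con}

We have given an algorithm for inverse discrete-time LQ games that converges geometrically to an equivalent game whenever one exists, with the control weights either free or prescribed. If the closed loop is nonsingular, the work needed for a given relative equilibrium error is bounded in terms of the dimensions and the accuracy alone. The same results hold with noise-free data of full rank in place of the model.

Several questions remain. The data-independent bound concerns the equilibrium error, while our estimate of the distance from the weights to their limit depends on the data. We do not know whether the bound extends to singular closed loops. The constants were not optimized, and rounding errors and measurement noise were not analyzed. The question raised in \cite{mc}, of making the whole greedy profile stabilizing at every iteration, is also not settled here.

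\end{document}
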